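# Online Auction Design from Censored Bid Histories at the Complete-Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eBay bid history omits most bidders. It records an arrival only if her value exceeds the standing price, hides the winner's value, and does not say how many bidders came. Of $m$ values, at most $2\log m$ appear on average. We show that such histories support auction design with bidder features at the complete-data minimax rate, up to logarithmic factors. In our model, bidders are iid with atomless values in $[0,1]$, arrive in random order, bid their values once, and face no opening price. Given $T$ histories of $m$-bidder auctions and a class of price rules of pseudo-dimension $d$, we construct a randomized incentive-compatible auction for $m$ new bidders. Its expected revenue is within $O(\sqrt{d/T}\log^2T)$ of a benchmark for the class, whatever the unknown $m$. The benchmark dominates second-price auctions with personal reserves from the class, and it dominates Myerson's auction when the class contains the optimal prices. For some classes, a loss of order $\sqrt{d/T}$ is unavoidable even when all $mT$ values are observed. It matters which bids are kept. If only the $k$ highest are kept, $d\ge3$, and $m$ is large compared with $k+\log T$, the minimax loss is $\sqrt{d/T}+1/k$ up to logarithmic factors.

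*Keywords:* Censored data; Minimax regret; Online auction; Record values; Revenue maximization.

## 1 Introduction

Online marketplaces know a good deal about their bidders and can use this knowledge to set personal prices. The best way to do so is Myerson's (1981) auction, which requires the value distribution for every feature. Han and Dai (2024) proposed to learn from past auctions instead. Their conformal online auction design (COAD) fits bidder-specific reserves, and they apply it to eBay data. They argue that it gains data efficiency by using all the bids in an auction, where earlier methods use the top two.

Their theory treats past bidders as an iid sample, as is usual in the sample-complexity literature. An ascending online auction does not produce such a sample. A bidder who arrives after the price has passed her value leaves no trace, and the winner never reveals her value. Both omissions seem damaging, because an optimal auction profits from the highest values and also sells to some low-value bidders. This paper asks whether the bids that remain are enough.

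We show that they are, for iid bidders with atomless values in $[0,1]$ who arrive in random order and bid their values once, with no opening price. Our method is called record-weighted auction design (RAD). There are three main results.

First, RAD competes with a benchmark defined by any class of price rules of pseudo-dimension $d$, with no model for how values depend on features. When past and new auctions have the same unknown size, its regret from $T$ histories is $O(\sqrt{d/T}\log^2T)$ (Theorem 2). Past auctions may also have random sizes, if a bound on the mean size is known. That bound enters only through its logarithm (Theorem 1).

Second, the rate is optimal up to logarithms. With $d\ge2$ bidder types, a learner who sees every value still loses order $\sqrt{d/T}$. If histories have $m$ bidders and the new auction has $n\ge m$, the minimax regret is $\min\{1,(n/m)\sqrt{d/T}\}$ up to logarithms (Theorems 2 and 3).

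Third, the highest bids are a much worse summary. With three bidder types and sufficiently many bidders, a learner who sees the top $k$ bids loses order $1/(k+\log T)$, and this dependence on $k$ is tight up to logarithms (Theorem 4). This proves, in a strong form, the advantage that Han and Dai attribute to looking beyond the top two bids.

Section 2 describes the data and Section 3 the model. Section 4 constructs RAD, and Section 5 states its guarantees and the lower bounds. Sections 6 and 7 discuss earlier work and limitations. Proofs are in the Appendix.

## 2 Data Description

Han and Dai analyze 149 eBay auctions with about 12 recorded bidders each, and they discard the winning bid. We model the way such records arise.

Bidders arrive one at a time and submit their values to a proxy. The standing price is the second-highest value submitted so far. Hence an arrival is *accepted* exactly when at most one earlier arrival has a higher value. The *history* $\mathcal B$ is the set of feature-value pairs of the accepted bidders other than the winner. For example, the arrivals $.3,.6,.2,.5,.9,.4,.7$ leave the values $.3,.5,.6,.7$.

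The bidder with the $r$th highest value, $r\ge2$, is recorded when she is one of the first two arrivals among the top $r$. Under random order this has probability $2/r$. So $m$ bidders leave $\sum_{r=2}^m2/r\le2\log m$ values on average. We ask two questions.

- **(Q1)** How much revenue is lost by learning from histories instead of complete data?
- **(Q2)** Would the highest few bids of each auction do as well?

## 3 Online Auction Model with Features

### 3.1 Online Auction Design

One item is offered to $n$ new bidders. Bidder $i$ has a public feature $X_i\in\mathcal X$ and a private value $V_i\in[0,1]$. We require dominant-strategy incentive compatibility (IC) and individual rationality (IR). Our mechanism has both properties for every outcome of its randomization. Our lower bounds need them only in expectation over that randomization. Finitely many item types, as in Han and Dai, can be treated one at a time.

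A *price rule* is a map $p:\mathcal X\to[0,1]$. A *ladder* is a possibly random sequence of rules $p_0\le\dots\le p_{J-1}$. In the *ladder auction*, each bidder receives an independent copy of the ladder and an independent uniform priority. Her *rung* is the largest $j$ such that her bid is at least $p_j(X_i)$, if there is one. The highest rung wins, with ties broken by priority. The winner pays the smallest bid with which she would still have won.

### 3.2 Learning with Bidder Features

**Assumption 1 (iid bidders).** Past auctions are iid. Each has $M$ bidders whose pairs $(X,V)$, listed in order of arrival, are iid from $P$ and independent of $M$. New bidders are also iid from $P$. The value $V\in[0,1]$ has no atoms.

**Assumption 2 (auction sizes).** There is an integer $m\ge2$ with $\mathbb P(M\ge m)\ge1/2$. The learner does not see $M$ or know $m$, but is given a number $\ell\ge\log(T\,\mathbb EM)$.

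**Assumption 3 (price class).** The class $\mathcal H$ of price rules contains the constants and is closed under taking the maximum with a constant. Its pseudo-dimension, the VC dimension of the sets $\{(x,t):p(x)\ge t\}$, is at most $d$.

The closure properties can be imposed on any class at the cost of a constant factor in $d$. We assume that suprema over $\mathcal H$ are measurable. Throughout, $T\ge3$, and $C$ denotes an absolute constant that may change from line to line.

### 3.3 Revenue Objective

The profit of a rule against one bidder, when a sale costs $c\in[0,1]$, is
$$\pi_c(p)=\mathbb E\big[(p(X)-c)\,\mathbb I\{V\ge p(X)\}\big].$$
For a random rule, the expectation includes its randomness. Let $q_n$ be the minimum of $n-1$ independent uniform variables, with $q_1=1$. Define
$$\Pi_{\mathcal H}(c)=\sup_{p\in\mathcal H}\pi_c(p),\qquad R_{\mathcal H}(q)=\inf_{c\in[0,1]}\{\Pi_{\mathcal H}(c)+cq\},\qquad \mathrm{OPT}_n(\mathcal H)=n\,\mathbb E R_{\mathcal H}(q_n).$$
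The *regret* $\mathrm{Reg}_n$ of an auction is $\mathrm{OPT}_n(\mathcal H)$ minus its expected revenue from $n$ new bidders. Since $R_{\mathcal H}(q)\le q$ and $n\,\mathbb Eq_n=1$, regret is at most 1.

**Proposition 1.** *Under Assumptions 1 and 3, $\mathrm{OPT}_n(\mathcal H)$ is at least the expected revenue of:*

*(a) every ladder auction whose rules lie in $\mathcal H$;*

*(b) every second-price auction among the bidders who clear a personal reserve $r(X_i)$, where $r\in\mathcal H$;*

*(c) every IC and IR auction, provided that for each $c$ some rule in $\mathcal H$ maximizes $(p-c)\,\mathbb P(V\ge p\mid X=x)$ over $p$ for almost every $x$.*

Part (b) is the format of COAD. Part (c) applies, for example, when there are $d$ bidder types and $\mathcal H$ contains all rules.

## 4 Record-Weighted Auction Design

### 4.1 Construction of the Weights

Let $S(v)=\mathbb P(V>v)$ and $\Lambda(v)=-\log S(v)$. Let $G(v)$ be the probability that a history contains a value of at least $v$. The second-highest value is always recorded, so $G(v)$ is also the probability that two or more bidders have values of at least $v$.

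**Proposition 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) For every measurable $\phi\ge0$,*
$$\mathbb E\sum_{(x,v)\in\mathcal B}\phi(x,v)=\mathbb E\Big[\phi(X,V)\frac{2G(V)}{S(V)}\Big].$$

*(b) Let $N(s)$ count the recorded values with $\Lambda(v)\le s$, and let $Y(s)$ indicate that some recorded value has $\Lambda(v)\ge s$. In the filtration that reveals $M$ and then the values in increasing order, $Y$ is predictable and $N(s)-2\int_0^sY$ is a martingale.*

*(c) $\min\{1,mS(v)\}^2/26\le G(v)\le S(v)\,\mathbb EM$.*

Part (a) shows that pooled records are a biased sample from $P$, and that the weight $S/(2G)$ removes the bias. Part (b) lets us estimate $S$ without knowing $M$.

Split $3T$ histories into three equal batches. Let $\hat G(v)$ be the fraction of first-batch histories that contain a value of at least $v$. Summing over the values $y$ recorded in that batch, set
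$$\hat\Lambda(v)=\sum_{y\le v}\frac1{2T\hat G(y)},\qquad \hat S=e^{-\hat\Lambda},\qquad f=\frac{\mathbb I\{\hat G\ge\gamma\}}{\sqrt{\hat G}},\qquad w=\frac{\hat Sf^2}{2}.\tag{1}$$
Here $\gamma=\kappa\ell^2/T$ for a large absolute constant $\kappa$, and $f=0$ wherever $\hat G<\gamma$.

### 4.2 The RAD Mechanism

Let $J=\lceil\sqrt T\rceil$ and $c_j=j/J$, and let $\langle v\rangle$ denote $v$ rounded down to this grid. For $0\le j<J$, define
$$\mathcal H_j=\{\max(\langle p\rangle,c_j):p\in\mathcal H\},\qquad g_j(p,v)=(p-c_j)\mathbb I\{v\ge p\},\qquad D_j(v)=(\langle v\rangle-c_j)^+.$$
Define also the scales $b_j=e^{-\ell}+\frac12\sup_v\hat S(v)f(v)D_j(v)$ and the envelope $F(\mathcal B)=\sum_{(x,v)\in\mathcal B}f(v)$.

We fit one rule $h_j$ for each cost $c_j$. These rules may cross, so they need not form a ladder, and we repair this by sorting. Given a positive probability vector $\omega$, let $\Gamma_x$ be the left-continuous quantile function of the law that puts mass $\omega_j$ on $h_j(x)$. For $\theta\in(0,1]$, put
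$$p_j^{\omega,\theta}(x)=\Gamma_x(\omega_0+\dots+\omega_{j-1}+\theta\omega_j).$$

**Algorithm 1 (RAD).**

- **Step 1.** Compute $f$, $w$ and the $b_j$ from the first batch.
- **Step 2.** For each $j$, choose $h_j\in\mathcal H_j$ to maximize $\sum w(v)g_j(h_j(x),v)$ over the records of the second batch.
- **Step 3.** Set $\eta=(\ell T)^{-1/2}$ and $\lambda_j^1=1$. For each history $\mathcal B_t$ of the third batch, $t=1,\dots,T$, take $\omega_j^t\propto\lambda_j^t/b_j$ and compute
$$z_j^t=\frac{\mathbb I\{F(\mathcal B_t)\le1/(2\eta)\}}{b_j}\sum_{(x,v)\in\mathcal B_t}w(v)\Big[g_j(h_j(x),v)-\int_0^1g_j\big(p_j^{\omega^t,\theta}(x),v\big)\,d\theta\Big].$$
Update $\lambda_j^{t+1}=\lambda_j^t(1+\eta z_j^t)$.
- **Step 4.** Run the ladder auction with $\hat p_j=p_j^{\omega^t,\theta}$, where each new bidder has her own uniform draw of $(t,\theta)\in\{1,\dots,T\}\times(0,1]$.

Step 2 makes $J$ calls to a weighted profit maximizer. The other steps take polynomial time.

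### 4.3 Properties of the Learned Prices

**Proposition 3.** *Under Assumptions 1–3, there is a data-dependent $\varepsilon\in[0,1]$ with $\mathbb E\varepsilon\le C\ell^2\sqrt{d/T}$ such that*
$$\pi_{c_j}(\hat p_j)\ge(1-\varepsilon)\,\Pi_{\mathcal H}(c_{j+1})-\varepsilon/m\qquad\text{for all }0\le j<J.$$

The two omissions are affordable for different reasons. A low value $v$ is rarely recorded, so it carries the large weight $S(v)/2$. But its margin $v-c$ must then be small: $S(v)(v-c)$ is the profit of the constant price $v$, and so it is at most $\Pi_{\mathcal H}(c)$.

A very high value, with $u=S(v)<1/m$, is seen only when a rival exceeds it. Its weight is then of order $1/(m^2u)$. The resulting variance is governed by $\int du/u$, which diverges only logarithmically.

## 5 Analysis of Incentives and Revenues

### 5.1 Incentive Guarantees

Fix the randomization and the rivals' bids. A bidder in a ladder auction then faces a take-it-or-leave-it price that does not depend on her bid. Hence RAD is IC and IR for every data set.

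### 5.2 Revenue Analysis

**Theorem 1.** *Under Assumptions 1–3, the single ladder that RAD learns from $3T$ histories satisfies*
$$\mathbb E\,\sup_{n\ge1}\frac{\mathrm{Reg}_n}{1+n/m}\le C\ell^2\sqrt{\frac dT}.$$

When all past auctions have the same size, discarding the early part of each history removes $\ell$.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold and $M\equiv m\ge2$. A variant of RAD that uses $3T+1$ histories, and is given no information about $m$, satisfies*
$$\mathbb E\,\mathrm{Reg}_n\le C\,\frac nm\sqrt{\frac dT}\,\log^2T\qquad\text{for every }n\ge m.$$

Both theorems also cover data that list every losing bid but not the winning one. The learner can draw a random arrival order and form the history, which does not require the winner's value.

### 5.3 Lower Bounds

**Theorem 3.** *Let $\mathcal X=\{1,\dots,d\}$ with $d\ge2$, let $\mathcal H$ contain all rules, and let $M\equiv m\ge2$. Consider any learner that knows $m$ and $n$, uses $T$ past auctions, and returns an IC and IR auction.*

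*(a) If it sees all $mT$ feature-value pairs and $n=m$, then some $P$ satisfying Assumption 1 forces $\mathbb E\,\mathrm{Reg}_m\ge C^{-1}\min\{1,\sqrt{d/T}\}$.*

*(b) If it sees the histories and $n\ge m$, then some such $P$ forces $\mathbb E\,\mathrm{Reg}_n\ge C^{-1}\min\{1,(n/m)\sqrt{d/T}\}$.*

Together with Theorem 2, part (a) answers (Q1): at $n=m$, censoring costs at most a factor $C\log^2T$ in the minimax rate.

### 5.4 Comparison with the Highest Bids

**Theorem 4.** *Let $M\equiv m\ge k$. Suppose that the learner sees the features and values of the $k$ highest bidders in each past auction, including the winner.*

*(a) Under Assumptions 1 and 3, $3T+1$ auctions suffice for*
$$\mathbb E\,\mathrm{Reg}_m\le C\Big(\sqrt{\frac dT}\,\log^2T+\frac{\log T}{k}\Big).$$

*(b) Let there be three bidder types, let $\mathcal H$ contain all rules, and let $m\ge C(k+\log T)$. For every learner that uses $T$ auctions and returns an IC and IR auction, some $P$ satisfying Assumption 1 forces*
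$$\mathbb E\,\mathrm{Reg}_m\ge\frac1{C(k+\log T)}.$$
*This holds even if the learner also sees the features of all $m$ bidders.*

The answer to (Q2) is therefore negative. Take three types and $m=T$ large. The top $\lceil2\log m\rceil$ bids leave regret of order at least $1/\log T$. Histories contain no more bids on average, yet they give regret $O(T^{-1/2}\log^2T)$.

## 6 Related Works

**Learning optimal auctions.** Cole and Roughgarden (2014) studied optimal auctions from samples, and Guo, Huang and Zhang (2019) obtained nearly tight bounds for identified bidders. Devanur, Huang and Psomas (2016) introduced iid bidders with side information, for a scalar signal that orders the value distributions. These works observe complete samples. Ladder auctions are a feature-based version of the level auctions of Morgenstern and Roughgarden (2015). Our benchmark and Lemma 1 use the marginal-revenue method of Bulow and Roberts (1989) and Alaei et al. (2013).

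**Partially observed bids.** The top two bids suffice for learning a common reserve (Mohri and Muñoz Medina, 2016; Coey et al., 2021). Theorem 4 shows that they do not suffice for the optimal auction with features. Cherapanamjeri et al. (2022) estimate bid distributions from winners and prices, and their full-support bounds are exponential in the number of bidders. Marla, Xu and Zhou (2026) learn a common reserve when values below past reserves are hidden.

**Econometrics of online auctions.** The problem of unseen eBay bidders is well known. Song (2004) and Hickman, Hubbard and Paarsch (2017) establish identification. Mukherjee et al. (2023), whose data are closest to ours, estimate a common value distribution from sequences of standing prices. We know of no earlier finite-sample revenue guarantee for feature-based auctions learned from such data, or of a comparison with the complete-data rate.

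**Statistical tools.** Proposition 2 adapts the classical structure of $k$th record values (Dziubdziela and Kopociński, 1976). The estimator $\hat\Lambda$ is of Nelson–Aalen type (Aalen, 1978). Sorting crossing curves is due to Chernozhukov, Fernández-Val and Galichon (2010), and Step 3 uses the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007). Fitting one rule per cost and combining the rules by online learning follows work on omniprediction (Okoroafor, Kleinberg and Kim, 2025; Gibbs and Tibshirani, 2025).

## 7 Conclusion

In the model studied here, a history with logarithmically many bids supports auction design at nearly the complete-data rate, while the same number of top bids does not.

The proofs need arrival order to be independent of features and values, so they do not cover strategic late bidding. We also exclude opening prices, bid increments, and losers who stop below their values. The mechanism is randomized, and we have not tested it on data. The upper and lower bounds differ by logarithmic factors, and we do not know which of these factors are necessary.

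## Appendix: Proofs of Main Results

### A.1 Proof of Proposition 1

For a ladder, let $Q_j=\mathbb P(V\ge p_j(X))$. Put $Q_{-1}=1$, and let $p_J$ mean no sale, so that $Q_J=0$. Give rung $-1$ to a bidder who has no rung. To a bidder with rung $r$ and priority $\xi$, smaller being better, assign the position $U=Q_{r+1}+\xi(Q_r-Q_{r+1})$. Positions are iid uniform.

Condition on the rivals of one bidder, and let $q$ be their smallest position, which has the law of $q_n$. There are two cases.

- **Case I.** The best rival has rung $r\ge0$ and priority $\xi$. The bidder faces $p_r$ with probability $\xi$ and $p_{r+1}$ otherwise. She buys with probability exactly $q$.
- **Case II.** No rival has a rung. She faces $p_0$ and buys with probability $Q_0\le q$.

(a) In both cases her expected payment is at most $\Pi_{\mathcal H}(c)+cq$ for every $c$. Minimize over $c$, take expectations, and sum over bidders.

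(b) Write $Z_i=V_i\,\mathbb I\{V_i\ge r(X_i)\}$ as a nonincreasing function of a uniform variable $U_i$. A bidder faces the rule $\max(r,t)\in\mathcal H$, where $t$ is the largest rival $Z_i$. Since $V$ has no atoms, she buys with probability $\mathbb P(Z>t)$, which is at most the smallest rival $U_i$. Conclude as in (a).

(c) Let $Z_i$ be the positive part of the ironed virtual value, computed from the law of $V_i$ given $X_i$. We use two standard facts (Myerson, 1981; Bulow and Roberts, 1989). Every IC and IR auction earns at most $\mathbb E\max_iZ_i$, and
$$\mathbb E[(Z-c)^+\mid X]=\max_p\,(p-c)\,\mathbb P(V\ge p\mid X).$$
The hypothesis thus gives $\mathbb E(Z-c)^+=\Pi_{\mathcal H}(c)$. With uniform $U_i$ as in (b), $\mathbb E\max_iZ_i=n\,\mathbb E[Z_1\mathbb I\{U_1<q_n\}]$. Finally, $\mathbb E[Z\,\mathbb I\{U<q\}]\le\mathbb E(Z-c)^++cq$ for every $c$. ∎

The same two cases give a converse.

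**Lemma 1.** *Let $\mathcal G$ be a class of rules containing the constant 1, and let $\varepsilon\in[0,1]$ and $a\ge0$. Suppose a ladder satisfies $\pi_{c_j}(p_j)\ge(1-\varepsilon)\Pi_{\mathcal G}(c_{j+1})-a$ for $0\le j<J$. Then its revenue from $n$ bidders is at least $\mathrm{OPT}_n(\mathcal G)-\varepsilon-2/J-na$.*

*Proof.* Set $\Pi_{\mathcal G}(c)=0$ for $c>1$, so that the hypothesis also holds for $j=J$. The function $\Pi_{\mathcal G}$ is nonincreasing, and $\Pi_{\mathcal G}(c)+cq\ge R_{\mathcal G}(q)$ for all $c\ge0$. The expected payment under $p_j$ is $\pi_{c_j}(p_j)+c_jQ_j$. In Case I, the expected payment is therefore at least
$$(1-\varepsilon)\Pi_{\mathcal G}(c_{r+2})+c_rq-a\ \ge\ (1-\varepsilon)\big(R_{\mathcal G}(q)-2q/J\big)-a.$$
In Case II it is at least $(1-\varepsilon)\Pi_{\mathcal G}(c_1)-a$, which obeys the same bound. Now use $R_{\mathcal G}(q)\le q$ and $n\,\mathbb Eq_n=1$. ∎

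### A.2 Proof of Proposition 2

(a) Given the unordered set of bidders, their order is uniform. So rank $r\ge2$ is recorded with probability $2/r$. Conditionally on $M$, the left side therefore equals the expectation of $\phi(X,V)$ times
$$M\sum_{r=2}^M\binom{M-1}{r-1}u^{r-1}(1-u)^{M-r}\,\frac2r=\frac2u\sum_{r=2}^M\binom Mru^r(1-u)^{M-r},\qquad u=S(V).$$
The average of the last sum over $M$ is $G(V)$.

(b) The variables $E_i=\Lambda(V_i)$ are iid standard exponential. Call bidder $i$ *alive* at $s$ if $E_i\ge s$. Then $Y(s)$ indicates that at least two bidders are alive, so it is predictable. Let $A_i(s)$ indicate that $Y(s)=1$ and that $i$ is one of the two earliest arrivals still alive. This process is also predictable, and bidder $i$ is recorded exactly when $A_i(E_i)=1$. Each $E_i$ has hazard rate 1, so $N$ has compensator $\int_0^s\sum_iA_i=2\int_0^sY$.

(c) The upper bound is Markov's inequality. For the lower bound, suppose $M\ge m$ and form two disjoint groups of at least $m/3$ bidders. Both groups contain a value of at least $v$ with probability at least
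$$(1-e^{-mS(v)/3})^2\ge\min\{1,mS(v)\}^2/13.\qquad∎$$

### A.3 Proof of Proposition 3

Assumption 2 gives $\mathbb EM\ge m/2\ge1$. Hence $\ell\ge\log T\ge1$ and $\ell\ge\log m$. Almost surely, $V\ge v$ is equivalent to $\Lambda(V)\ge\Lambda(v)$ for all $v$. We may thus regard $G$, $\hat G$ and $\hat\Lambda$ as functions of $s=\Lambda(v)$.

**Step 1: accuracy of the weights.** Let $\rho=2Gw/S$. We claim that, with probability at least $1-2/T$, for all $v$ with $S(v)>0$,
$$|\rho-1|\le\min\{1,\sqrt{2\gamma/G}\},\tag{2}$$
$$\hat G\ge\gamma\ \Longrightarrow\ \hat G\ge G/2,\quad \hat S\le2S,\quad \Lambda\le\ell.\tag{3}$$

Apply Bernstein's inequality at points where $G$ is a multiple of $1/T$, and use monotonicity in between. With probability at least $1-1/T$,
$$|\hat G-G|\le C\big(\sqrt{G\ell/T}+\ell/T\big)\quad\text{everywhere.}$$
For large $\kappa$, this has two consequences.

- If $\hat G<\gamma$, then $G\le2\gamma$ and $\rho=0$, which gives (2).
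- If $\hat G\ge\gamma$, then $G\ge\gamma/2$ and $|\hat G/G-1|\le C\sqrt{\ell/(TG)}\le1/2$. Proposition 2(c) also gives $\Lambda\le\log(2\,\mathbb EM/\gamma)\le\ell$.

It remains to control $\hat\Lambda$. Let $\bar N$ be the sum of the counting processes of the first batch. For each $y\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $y\le1$, Proposition 2(b) shows that
$$Z^y(s)=\int_0^s\mathbb I\{\hat G\ge y\}\Big(\frac{d\bar N}{2T\hat G}-ds'\Big),\qquad 0\le s\le\ell,$$
is a martingale. Its jumps are at most $1/(2Ty)$, and its predictable variation is at most $\ell/(2Ty)$.

A martingale started at zero with jumps bounded by $a$ and predictable variation bounded by $\nu$ satisfies $\mathbb P(\sup|Z|\ge x)\le2\exp\{-x^2/(2\nu+2ax)\}$ (van de Geer, 1995). Since $Ty\ge1$, we get $\sup|Z^y|\le4\ell/\sqrt{Ty}$, except with probability $2e^{-3\ell}$. There are at most $T$ values of $y$, so all these bounds hold except with probability $1/T$.

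Suppose $y\le\hat G(v)<2y$. Since $\hat G$ is nonincreasing, $\hat\Lambda(v)-\Lambda(v)=Z^y(\Lambda(v))$. Hence $|\hat\Lambda-\Lambda|\le C\ell/\sqrt{TG}$ wherever $\hat G\ge\gamma$. There, $\rho=e^{\Lambda-\hat\Lambda}G/\hat G$ and $\ell/\sqrt{TG}=\sqrt{\gamma/(\kappa G)}\le\sqrt{2/\kappa}$. Taking $\kappa$ large proves (2) and (3).

From now on, condition on a first batch for which they hold.

**Step 2: scale and bias.** Let $\Pi_j=\sup_{p\in\mathcal H_j}\pi_{c_j}(p)$. Rounding a price down to the grid lowers it by at most $1/J$ and loses no sale. Hence
$$\Pi_j\ge\Pi_{\mathcal H}(c_{j+1}).\tag{4}$$
Every grid price $p\ge c_j$ satisfies $0\le g_j(p,v)\le D_j(v)$. Constant prices are available, so
$$S(v)D_j(v)\le\Pi_j.\tag{5}$$
By the definition of $b_j$, we have $wD_j\le b_jf$. By (3), (5) and Proposition 2(c),
$$b_j\le\frac1m+C\sup_v\frac{S(v)D_j(v)}{\min\{1,mS(v)\}}\le C\Big(\Pi_j+\frac1m\Big).\tag{6}$$

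For a possibly random grid-valued rule $p\ge c_j$, Proposition 2(a) gives
$$\tilde\pi_j(p):=\mathbb E\sum_{(x,v)\in\mathcal B}w(v)g_j(p(x),v)=\mathbb E\big[\rho(V)g_j(p(X),V)\big].$$
The variable $S(V)$ is uniform. So (2), (5) and Proposition 2(c) yield
$$|\tilde\pi_j(p)-\pi_{c_j}(p)|\le\int_0^1\min\Big\{1,\frac{8\sqrt\gamma}{\min\{1,mu\}}\Big\}\min\Big\{1,\frac{\Pi_j}u\Big\}\,du\le\frac{C\ell^2}{\sqrt T}\Big(\Pi_j+\frac1m\Big).\tag{7}$$
Indeed, the range $u\ge1/m$ contributes at most $8\sqrt\gamma\,\Pi_j\log m$. The range $u<1/m$ contributes at most $C\sqrt\gamma\,(1+\log T)/m$.

**Step 3: the envelope.** By (3), $f\le\bar f:=\sqrt{2/G}\;\mathbb I\{s\le\ell\}$. For a fresh history,
$$F\le\int\bar f\,(dN-2Y\,ds)+2\int\bar fY\,ds.$$
Since $\mathbb EY=G$, the first term has second moment $2\int\bar f^2G\,ds=4\ell$. By Minkowski's inequality, the second has $L^2$ norm at most $2\int\bar f\sqrt G\,ds=2\sqrt2\,\ell$. Thus $\mathbb EF^2\le\sigma^2$ with $\sigma=5\ell$.

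**Step 4: the fitted rules.** Let $\Delta_2$ be the supremum, over $j$ and $p\in\mathcal H_j$, of the absolute difference between $\tilde\pi_j(p)/b_j$ and its empirical average over the second batch. The contribution of a history to this average lies in $[0,F]$.

Suppose the batch has $L$ records. The restriction of $\langle p\rangle$ to these records is determined by $LJ$ threshold comparisons. By Sauer's lemma there are at most $(LJ+1)^d$ restrictions. Symmetrization and Massart's finite-class lemma give
$$\mathbb E\Delta_2\le\frac2T\,\mathbb E\Big[2\log\big(2J(LJ+1)^d\big)\sum_tF_t^2\Big]^{1/2}\le C\sigma\sqrt{\frac{d\ell}T},$$
where $F_t$ is the envelope of the $t$th history. The last step uses Cauchy–Schwarz, Jensen's inequality, and $\mathbb EL\le e^\ell$. By the choice of $h_j$,
$$\tilde\pi_j(h_j)\ge\sup_{p\in\mathcal H_j}\tilde\pi_j(p)-2b_j\Delta_2.\tag{8}$$

**Step 5: sorting.** The rules $p_j^{\omega,\theta}$ are grid-valued and nondecreasing in $j$. They satisfy $p_j^{\omega,\theta}\ge c_j$, because only indices $i<j$ can have $h_i(x)<c_j$. We claim that for every $(x,v)$,
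$$\sum_j\omega_j\int_0^1g_j\big(p_j^{\omega,\theta}(x),v\big)\,d\theta\ \ge\ \sum_j\omega_jg_j(h_j(x),v).\tag{9}$$

Draw $j$ from $\omega$ and $\theta$ uniformly. Then $\zeta=\omega_0+\dots+\omega_{j-1}+\theta\omega_j$ is uniform, and $\Gamma_x(\zeta)$ has the same law as $h_j(x)$. So the two sides of (9) have the same expected payment and the same sale probability, say $a$. On the left, the sale event is $\{\zeta\le a\}$. Since $c_j$ is nondecreasing in $\zeta$, this event has the least expected cost among all events of probability $a$. This proves (9).

**Step 6: the multiplicative update.** Condition on the second batch as well. We have $|z_j^t|\le F(\mathcal B_t)$ and $|\eta z_j^t|\le1/2$, so all $\lambda_j^t$ are positive. By (9) and the choice of $\omega^t$, we have $\sum_j\lambda_j^tz_j^t\le0$. Hence $\sum_j\lambda_j^t$ never increases, and $\lambda_j^{T+1}\le J$.

Let $\mu_j^t$ be the mean of $z_j^t$ given the earlier histories. For $|x|\le1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. The conditional mean of $(1+\eta z_j^t)^{-1}$ is therefore at most $\exp(-\eta\mu_j^t+2\eta^2\sigma^2)$. It follows that
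$$\mathbb E\Big[\exp\Big(\eta\sum_t\mu_j^t-2\eta^2\sigma^2T\Big)\Big/\lambda_j^{T+1}\Big]\le1.$$
Put $\Delta_3=\max_j\big(T^{-1}\sum_t\mu_j^t\big)^+$. Summing over $j$ gives $\mathbb Ee^{\eta T\Delta_3}\le2J^2e^{2\eta^2\sigma^2T}$. By Jensen's inequality,
$$\mathbb E\Delta_3\le\frac{\log(2J^2)}{\eta T}+2\eta\sigma^2\le\frac{C\ell^{3/2}}{\sqrt T}.$$
Removing the indicator from $z_j^t$ changes $\mu_j^t$ by at most $\mathbb E[F\,\mathbb I\{F>1/(2\eta)\}]\le2\eta\sigma^2$. Since $\hat p_j$ is the uniform mixture over $t$ and $\theta$,
$$\tilde\pi_j(\hat p_j)\ge\tilde\pi_j(h_j)-b_j(\Delta_3+2\eta\sigma^2).\tag{10}$$

**Step 7: conclusion.** Combining (6), (7), (8) and (10) gives
$$\pi_{c_j}(\hat p_j)\ge\Pi_j-\varepsilon\Big(\Pi_j+\frac1m\Big),\qquad\varepsilon=C\Big(\frac{\ell^2}{\sqrt T}+\Delta_2+\Delta_3\Big).$$
Since $\hat p_j\ge c_j$, this inequality always holds with $\varepsilon=1$. We may therefore cap $\varepsilon$ at 1, and set it to 1 when Step 1 fails. Applying (4) completes the proof. ∎

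### A.4 Proof of Theorem 1

Proposition 3 and Lemma 1, with $a=\varepsilon/m$, give $\mathrm{Reg}_n\le\varepsilon(1+n/m)+2/J$ for all $n$ simultaneously. ∎

### A.5 Proofs of Theorems 2 and 4(a)

Both proofs ignore the bidders below a floor.

**Lemma 2.** *Suppose that Assumptions 1 and 3 hold and $M\equiv m$. Fix $v_0$ with $K=mS(v_0)\ge8$, and let $\ell\ge\log(TK)$. Run RAD on the histories of the subauctions among bidders with values above $v_0$, and raise all prices to at least $v_0$. Then for $n\ge m$,*
$$\mathbb E\,\mathrm{Reg}_n\le C\,\frac nm\,\ell^2\sqrt{\frac dT}+\frac2K.$$

*Proof.* Write $u_0=S(v_0)$. The subauctions have population $P'=P(\cdot\mid V>v_0)$ and $\mathrm{Bin}(m,u_0)$ bidders. By Chernoff's bound, they satisfy Assumption 2 with $m'=\lfloor K/2\rfloor\ge K/4$.

Raising prices to $v_0$ does not reduce profit under $P'$. For rules that are at least $v_0$, profit under $P$ is $u_0$ times profit under $P'$. Let $\mathcal G=\{\max(p,v_0):p\in\mathcal H\}$. By Proposition 3, the ladder satisfies the hypothesis of Lemma 1 under $P$, for the class $\mathcal G$ and $a=\varepsilon u_0/m'\le4\varepsilon/m$.

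It remains to compare the benchmarks. We claim that $R_{\mathcal G}(q)\ge R_{\mathcal H}(q)-q^2/u_0$. For $q\ge u_0$ the right side is not positive, so assume $q<u_0$. For $c\ge v_0$, we have $\Pi_{\mathcal G}(c)=\Pi_{\mathcal H}(c)$. For $c<v_0$, the number $\Pi_{\mathcal G}(c)$ is at least both $\Pi_{\mathcal H}(v_0)$ and $(v_0-c)u_0$. Averaging these bounds with weights $1-q/u_0$ and $q/u_0$ gives
$$\Pi_{\mathcal G}(c)+cq\ge(1-q/u_0)\Pi_{\mathcal H}(v_0)+v_0q\ge(1-q/u_0)R_{\mathcal H}(q).$$
The claim follows from $R_{\mathcal H}(q)\le q$. Since $n\,\mathbb Eq_n^2=2/(n+1)$, we obtain $\mathrm{OPT}_n(\mathcal G)\ge\mathrm{OPT}_n(\mathcal H)-2/K$. ∎

*Proof of Theorem 2.* We may assume $T\ge8$. Let $r=\lceil3\log_2T\rceil$. Let $v_0$ be the $r$th highest value in the extra history, or 0 if that history has fewer than $r$ values. Whether a bidder is recorded depends only on the bidders above her. So deleting the values at most $v_0$ from the other histories produces exactly the subauction histories.

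For $K\le m$, let $N_K$ count the recorded values in the extra history with $S(v)\le K/m$. There are $B\sim\mathrm{Bin}(m,K/m)$ bidders in this range. In a uniform order, the relative position of rank $i$ among the top $i$ is uniform, independently over $i$. Given $B$, the count $N_K$ is thus a sum of independent $\mathrm{Bernoulli}(2/i)$ variables, $2\le i\le B$. Therefore
$$\mathbb E\,2^{N_K}=\mathbb E\prod_{i=2}^B\Big(1+\frac2i\Big)\le\mathbb E(B+1)^2\le(K+2)^2,$$
$$\mathbb E\,2^{-N_K}=\mathbb E\prod_{i=2}^B\Big(1-\frac1i\Big)\le\mathbb E\frac2{B+1}\le\frac2K.$$
By Markov's inequality, $\mathbb P(N_{\min(T,m)}\ge r)\le9/T$. If $m\ge T^4$, then also $\mathbb P(N_{T^4}<r)\le4/T$.

So with probability at least $1-13/T$, we have $mS(v_0)\le T^4$, and either $v_0=0$ or $mS(v_0)\ge T$. Take $\ell=5\log T$. Apply Theorem 1 in the first case and Lemma 2 in the second. ∎

*Proof of Theorem 4(a).* Let $k'=\min(k,T)$. The bound is trivial unless $k'\ge64\log T$. Let $v_0$ be the $\lceil k'/4\rceil$th highest value in the extra auction. By Chernoff's bounds, $k'/8\le mS(v_0)\le k'/2$ except with probability $2e^{-k'/24}$. Given this, each other auction has more than $k'$ bidders above $v_0$ with probability at most $e^{-k'/6}$.

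Thus, except with probability $C/T$, the learner sees every bidder above $v_0$. Putting those bidders in random order produces the subauction histories. Apply Lemma 2 with $\ell=2\log T$. ∎

### A.6 Proofs of Theorems 3 and 4(b)

In every instance below, $V=V^\circ+\delta W$, where $W$ is an independent uniform variable on $[0,1]$ and $\delta>0$ is small. Given $X$, the base value $V^\circ$ takes at most two values.

If it takes the values $l<h$, with probability $\beta$ on $h$, put $\psi(h)=h$ and $\psi(l)=(l-\beta h)/(1-\beta)$. If it is constant, put $\psi=V^\circ$. Myerson's auction for the base values, run on bids rounded down to base values, earns $\mathbb E\max_i\psi_i^+$.

Now take any IC and IR auction, with allocation probabilities $y_i$. Condition on all features, all $W_i$, and the rivals of one bidder. Write $l'=l+\delta W$ and $h'=h+\delta W$ for her possible values. IR and IC bound her two payments by
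$$y_l\,l'\qquad\text{and}\qquad y_l\,l'+(y_h-y_l)h'.\tag{11}$$
Averaging shows that her expected payment is at most $\mathbb E[y_i(\psi_i+\delta)]$. For a constant base value, the same bound follows from IR. By Proposition 1(c),
$$\mathrm{Reg}_n\ge\mathbb E\Big[\max_i\psi_i^+-\sum_iy_i\psi_i\Big]-\delta,\tag{12}$$
and the integrand is nonnegative.

*Proof of Theorem 3.* With probability $1/n$ a bidder is *special*, and her type is then uniform on $\{1,\dots,d-1\}$. Otherwise she has type $d$ and base value 0. Fix $a\le1/4$ and signs $\tau_j\in\{\pm1\}$. Type $j$ has base value $1/2$ with probability $\beta_j=1/2+\tau_ja$, and base value $1/4$ otherwise. Hence $(1-\beta_j)\psi(1/4)=-\tau_ja/2$.

Consider the event that the new auction has exactly one special bidder and that she has type $j$. Its probability is at least $1/(e(d-1))$. Let $\bar y_j$ be her average allocation on this event when her base value is $1/4$. This is a function of the training data alone. By (12),
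$$\mathrm{Reg}_n\ge\frac{a}{2e(d-1)}\sum_j\Big(\bar y_j\,\mathbb I\{\tau_j=1\}+(1-\bar y_j)\,\mathbb I\{\tau_j=-1\}\Big)-\delta.$$
Suppose that flipping any one sign changes the law of the data by at most $1/2$ in total variation. Averaging over uniform signs, each summand then has mean at least $1/4$. So some sign vector has expected regret at least $a/(8e)-\delta$.

One observed base value of type $j$ contributes at most $16a^2$ to the Kullback–Leibler divergence for flipping $\tau_j$.

- With complete data and $n=m$, the expected number of such values is $T/(d-1)$.
- In a history, a special bidder with no special rival wins, and the history does not depend on her base value. So the histories are a function of the features, the noises, and the base values of special bidders who have a special rival. The expected number of these with type $j$ is at most $T(m/n)^2/(d-1)$.

In both cases, take
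$$a=\min\Big\{\frac14,\ \frac nm\sqrt{\frac{d-1}{32T}}\Big\}.$$
The divergence is then at most $1/2$, and Pinsker's inequality gives the required total variation bound. Choosing $\delta=a/(16e)$ proves both parts. ∎

*Proof of Theorem 4(b).* Let $K=\lceil\max\{2k,8\log(2T)\}\rceil$ and $\Delta=1/(12(K-1))$, and assume $m\ge K+1$. There are three types.

- Type A has probability $K/m$. Its base value is $1/2$ with probability $1/K$ and $1/4$ otherwise, so $\psi(1/4)=1/4-3\Delta\ge0$.
- Type B has probability $1/m$. Its base value is $1/4-2\Delta$ in instance 1 and $1/4-\Delta$ in instance 2.
- The remaining type has base value 0.

Take $\delta=\Delta/64$, so that every A bidder outranks every B bidder. Under the natural coupling, the two data sets coincide whenever each past auction has at least $k$ bidders of type A. By Chernoff's bound, this fails with probability at most $Te^{-K/8}\le1/2$. The two data laws are therefore within $1/2$ in total variation.

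Let $\mathcal E$ be the event that the new auction has exactly one B bidder and no base value $1/2$. Since $m\ge7$, we have $\mathbb P(\mathcal E)=(1-2/m)^{m-1}\ge1/8$. On $\mathcal E$, let $y$ be the B bidder's allocation when she reports $1/4-2\Delta+\delta W$.

In instance 1, her $\psi$ exceeds every rival's by at least $\Delta$. So (12) gives
$$\mathrm{Reg}_m\ge\Delta\,\mathbb E[(1-y)\mathbb I_{\mathcal E}]-\delta.$$
In instance 2, she could still make that report. By (11), her payment on $\mathcal E$ is at most her allocation times her value, minus $y\Delta$. Including this term in (12) gives
$$\mathrm{Reg}_m\ge\Delta\,\mathbb E[y\,\mathbb I_{\mathcal E}]-\delta.$$

The quantity $\mathbb E[y\mid\mathcal E]$ is the same function of the training data in both instances. The two expected regrets therefore sum to at least $\Delta\,\mathbb P(\mathcal E)/2-2\delta\ge\Delta/32$. One of them is at least $\Delta/64\ge1/(C(k+\log T))$. ∎
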